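\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\tick}{\mathit{tick}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Ag}{\mathcal{A}}
\newcommand{\tS}{\tilde{\Sigma}}

\begin{document}

\title{\LARGE\bf Distributed Supervisors for Timed Discrete-Event Systems with Communication Delays and Losses: A Short Proof and a Correction of the Existence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the theorem of Hou and Li on distributed control of timed discrete-event systems (DESs) over lossy channels with bounded delays. The theorem characterizes the existence of supervisors by network controllability, network joint observability, and a closure condition. We give a short proof that these conditions hold if and only if the supervisors constructed by Hou and Li achieve the specification. They also hold if and only if the specification is achieved by some admissible supervisors that agree on the clock event $\tick$. For arbitrary supervisors, the necessity claim as printed is false, as a three-state example shows. The exact condition in that case has coobservability in place of joint observability. Both characterizations are read off from one lemma. The solutions are nonblocking precisely when the specification automaton is.
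\end{abstract}

\begin{IEEEkeywords}
Timed DESs, distributed supervisory control, communication delays and losses, joint observability, coobservability.
\end{IEEEkeywords}

\section{Introduction}

Supervisory control of discrete-event systems (DESs) goes back to \cite{RW87}, and its extension to partial observation to \cite{LW88}. When several supervisors act on one plant and each can block the events it controls, the achievable languages are described by controllability and coobservability \cite{Cieslak88,RW92}. Timed DESs \cite{BW94,LW95} add a clock event $\tick$, which may be withheld only if an enforceable event can take its place. Decentralized control of such systems, with explicit enforcement decisions, was studied in \cite{NT11}.

Hou and Li \cite{HL23} considered timed DESs whose supervisors exchange observations over channels with delays and losses. Their main result \cite[Theorem~1]{HL23} states that the control problem is solvable if and only if the specification is network controllable, network jointly observable, and closed, and that an explicit set of supervisors is then a solution. Their proof consists of an argument by contradiction for admissibility, two inductions with case distinctions, an appeal to a proposition on the channel model, and a separate necessity argument for each condition. Its necessity part begins by assuming that the solution is the explicit one. We shall see that this assumption cannot simply be dropped.

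Several ideas used below come from earlier work. Ritsuka and Rudie \cite{RR22} view untimed decentralized control as the task of separating legal from illegal one-event extensions, with controllability assumed. Our argument is closest to that viewpoint. Coobservability and the supervisors that enable an event when in doubt are due to \cite{Cieslak88,RW92}; see \cite{YL02} for the opposite, antipermissive, rule. Network joint observability is an analogue of the local observability of \cite{TKU05}. For untimed systems, conditions of this type are known to be stronger than coobservability and to exclude conflicts between local decisions \cite{CZW16}.

This paper makes the following contributions.
\begin{enumerate}
\item In contrast to \cite{HL23}, we do not verify a particular construction and then prove a converse. We describe \emph{all} solutions by one equivalence (Lemma~\ref{lem}), in which the rule for withholding $\tick$ turns into the second clause of network controllability. Substituting the supervisors of \cite{HL23} gives both implications proved there at once. Theorem~\ref{th1} also extends necessity to all solutions whose supervisors agree on $\tick$.
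\item For arbitrary supervisors, the printed necessity claim is false (Section~\ref{sec:app}), so we cannot prove it in that form. A second substitution in the same lemma gives the exact condition (Theorem~\ref{th2}). The printed theorem is valid if there is one supervisor or if $\tick$ never leaves the specification (Corollary~\ref{cor}).
\item We show that the solutions are nonblocking exactly when the specification automaton is (Proposition~\ref{prop}). This point is not checked in \cite{HL23}.
\end{enumerate}
No result of \cite{HL23}, and no other supervisor existence theorem, is used in the proofs.

Section II fixes the notation, and Section III recalls the model. Section IV presents the results and the counterexample, and Section V concludes. The proofs are collected in the Appendix.

\section{Preliminaries}

The plant is a deterministic finite automaton $G=(Q,\tS,\delta,q_0,Q_m)$ with a partial transition function and event set $\tS=\Sigma\cup\{\tick\}$. The enforceable events form a set $\Sigma_{for}\subseteq\Sigma$. We write $\Lang(\cdot)$ and $\Lang_m(\cdot)$ for generated and marked languages, and $\varepsilon$ for the empty string. Every string counts as a prefix of itself. An automaton is \emph{nonblocking} if each generated string is a prefix of a marked string.

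The supervisors are indexed by $\Ag=\{1,\ldots,n\}$. Their alphabets $\tS_i$ cover $\tS$, and any two of them have only $\tick$ in common. Supervisor $i$ controls $\tS_{c,i}\subseteq\tS_i$ and observes $\tS_{o,i}\subseteq\tS_i$. Both sets contain $\tick$. Put
\begin{gather*}
\tS_{uc,i}=\tS_i\setminus\tS_{c,i},\quad
\tS_c=\textstyle\bigcup_i\tS_{c,i},\quad
\tS_{uc}=\tS\setminus\tS_c,\\
\Ag^c(\sigma)=\{i\in\Ag:\sigma\in\tS_{c,i}\}.
\end{gather*}
Thus $\Ag^c(\tick)=\Ag$, and every other controllable event has exactly one controller.

In \cite{HL23}, $G$ is moreover a parallel composition of automata $G_i$ over $\tS_i$. It has no cycle without $\tick$, it has an active event at every state, and it has an active enforceable event wherever $\tick$ is inactive. Our proofs do not need these assumptions, and our counterexample satisfies all of them.

The specification is a nonempty language $K=\Lang_m(H)$. Here $H$ is the restriction of $G$ to a state set $Q_H\ni q_0$, with marked states $Q_{m,H}\subseteq Q_m\cap Q_H$. This includes the inherited marking $Q_{m,H}=Q_m\cap Q_H$.

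\section{Modeling the distributed control systems}

The model in this section is that of \cite{HL23}, in lighter notation.

\subsection{The communication channels}

Certain ordered pairs $(i,j)$ with $i\ne j$ are joined by a first-in-first-out channel. The channel carries the events in $\Sigma_{ij}\subseteq\tS_{o,i}\setminus\{\tick\}$, may lose those in $\Sigma_{L,ij}\subseteq\Sigma_{ij}$, and has a delay bound $N_{ij}\ge0$. Its configuration $\theta_{ij}$ is a queue of pairs $(\sigma,k)$, where $k$ is the age of the message in ticks. Let $\bar\theta$ be the tuple of all queues.

\subsection{The communication automaton}

The automaton $\tilde G$ starts at $q_0$ with empty queues. At a state $(q,\bar\theta)$ it has four kinds of transitions.
\begin{enumerate}
\item An event $\sigma\in\Sigma$ is possible if $\delta(q,\sigma)$ is defined. It moves the plant to $\delta(q,\sigma)$ and appends $(\sigma,0)$ to each $\theta_{ij}$ with $\sigma\in\Sigma_{ij}$.
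\item The event $\tick$ is possible if $\delta(q,\tick)$ is defined and all ages in each $\theta_{ij}$ are below $N_{ij}$. It moves the plant to $\delta(q,\tick)$ and adds one to all ages.
\item A delivery $f_{ij}(\sigma)$ removes the head of $\theta_{ij}$, if that entry carries $\sigma$.
\item A loss $g_{ij}(d)$ removes the $d$th entry of $\theta_{ij}$, if that entry carries an event of $\Sigma_{L,ij}$.
\end{enumerate}
Deliveries and losses leave $q$ unchanged. A state is marked if $q\in Q_m$. The automaton $\tilde H$ is the accessible part of the restriction of $\tilde G$ to $q\in Q_H$, and its states are marked if $q\in Q_{m,H}$.

\begin{proposition}\label{prop}
$\tilde H$ is nonblocking if and only if $H$ is.
\end{proposition}
\begin{proof}
See Appendix A.
\end{proof}

Throughout, let
\begin{gather*}
M=\Lang(\tilde G),\qquad L=\Lang(\tilde H),\\
F=\{\mu\in L:\mu\sigma\in L\text{ for some }\sigma\in\Sigma_{for}\}.
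\end{gather*}
The languages $L\subseteq M$ are prefix-closed and contain $\varepsilon$. We call the strings of $L$ \emph{legal}. An \emph{exit} is a string $\mu e\in M\setminus L$, where $\mu$ is legal and $e$ is a single event. Since deliveries and losses do not move the plant, \emph{every exit ends in an event of $\tS$}.

The observation map $P_i$, denoted by $\psi^{f_i}$ in \cite{HL23}, keeps the events of $\tS_{o,i}$, replaces each $f_{ji}(\sigma)$ by $\sigma$, and erases all other events. A set of supervisors is a tuple $\gamma=[S_1,\ldots,S_n]$ of maps $S_i:P_i(M)\to2^{\tS_i}$.

\begin{definition}
$\gamma$ is \emph{admissible} if, for all $i\in\Ag$ and $\mu\in L$,
\begin{itemize}
\item[(A1)] $\tS_{uc,i}\subseteq S_i(P_i\mu)$;
\item[(A2)] $\tick\in S_i(P_i\mu)$ whenever $\mu\,\tick\in M$ and $\mu\notin F$.
\end{itemize}
\end{definition}

\begin{definition}\label{def:loop}
Supervisor $i$ \emph{vetoes} a string $\mu\sigma\in M$ if $\sigma\in\tS_{c,i}\setminus S_i(P_i\mu)$. A string is \emph{vetoed} if some supervisor vetoes it. The closed-loop language $\Lang(\tilde G,\gamma)$ consists of the strings of $M$ that have no vetoed prefix, and $\Lang_m(\tilde G,\gamma)=\Lang(\tilde G,\gamma)\cap\Lang_m(\tilde G)$.
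\end{definition}

In \cite{HL23} the closed loop is built from $\varepsilon$ by appending one event at a time, provided that the new string is in $M$ and is not vetoed. Definition~\ref{def:loop} is that recursion written out. The distributed nonblocking networked supervisory control problem (DNNSCP) is the following.

\begin{problem}
Find an admissible $\gamma$ such that $\Lang(\tilde G,\gamma)=L$ and $\Lang_m(\tilde G,\gamma)=\Lang_m(\tilde H)$.
\end{problem}

This is the meaning of ``solution'' in the proof in \cite{HL23}. By Proposition~\ref{prop}, every solution has a nonblocking closed loop if $H$ is nonblocking, and none does otherwise. So for nonblocking $H$, the results below hold unchanged when nonblocking is added as a requirement.

\section{Distributed nonblocking supervisory control}

\subsection{Existence conditions}

\begin{definition}
$K$ is \emph{network controllable} if
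\begin{itemize}
\item[(C1)] no exit ends in an event of $\tS_{uc}$;
\item[(C2)] $\mu\in F$ whenever $\mu\,\tick$ is an exit.
\end{itemize}
The \emph{closure condition} is $\Lang_m(\tilde H)=L\cap\Lang_m(\tilde G)$.
\end{definition}

The closure condition is automatic for the inherited marking.

\begin{definition}
Supervisor $i\in\Ag^c(\sigma)$ \emph{detects} an exit $\mu\sigma$ if no legal string $\nu\sigma$ has $P_i\nu=P_i\mu$. We call $K$
\begin{itemize}
\item \emph{network jointly observable} if each exit $\mu\sigma$ with $\sigma\in\tS_c$ is detected by every $i\in\Ag^c(\sigma)$;
\item \emph{network coobservable} if each such exit is detected by at least one $i\in\Ag^c(\sigma)$.
\end{itemize}
\end{definition}

Network controllability, closure, and network joint observability are the conditions of \cite{HL23}, restated in terms of exits. The two observability notions differ only on exits that end in $\tick$. The next lemma separates what a solution requires of $K$ from what it requires of $\gamma$.

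\begin{lemma}\label{lem}
A set of supervisors satisfying \emph{(A1)} solves the DNNSCP if and only if $K$ is network controllable, the closure condition holds, and
\begin{itemize}
\item[(V1)] no legal string is vetoed;
\item[(V2)] every exit ending in an event of $\tS_c$ is vetoed.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

Each of (V1) and (V2) can be secured by construction. The antipermissive supervisors $\gamma^a$, which are those of \cite[Eq.~(14)]{HL23}, secure (V2):
\begin{align}\label{eq:a}
S_i^a(t)=\tS_i\setminus\{\sigma\in\tS_{c,i}:\ &\text{some exit }\mu\sigma\notag\\
&\text{has }P_i\mu=t\}.
\end{align}
The permissive supervisors $\gamma^p$ secure (V1):
\begin{align}\label{eq:p}
S_i^p(t)=\tS_{uc,i}\cup\{\sigma\in\tS_{c,i}:\ &\text{some legal }\nu\sigma\notag\\
&\text{has }P_i\nu=t\}.
\end{align}
Both satisfy (A1). We say that a set of supervisors \emph{agrees on $\tick$} if each string $\mu\,\tick\in M$ with $\mu\in L$ is vetoed by all of them or by none.

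\begin{theorem}\label{th1}
The following statements are equivalent.
\begin{enumerate}
\item $K$ is network controllable and network jointly observable, and the closure condition holds.
\item $\gamma^a$ solves the DNNSCP.
\item The DNNSCP has a solution that agrees on $\tick$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

The equivalence of 1) and 2) is what the proof in \cite{HL23} establishes. The statement printed there also claims that 1) and 2) follow from the existence of any solution. This is correct in the following cases.

\begin{corollary}\label{cor}
Suppose that $n=1$ or that no exit ends in $\tick$. Then the DNNSCP is solvable if and only if statement 1) of Theorem~\ref{th1} holds, and in that case $\gamma^a$ is a solution.
\end{corollary}

Indeed, every solution then agrees on $\tick$: trivially in the first case, and by (V1) in the second. With no restriction on $n$, the exits, or the solution, the answer is as follows.

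\begin{theorem}\label{th2}
The DNNSCP is solvable if and only if $K$ is network controllable and network coobservable and the closure condition holds. In that case $\gamma^p$ is a solution.
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

\begin{remark}
Up to a renaming of events, each $P_i$ is a natural projection of $M$. Network coobservability is therefore the classical condition of \cite{RW92} for the plant $\tilde G$. Apart from (A2) and (C2), Theorem~\ref{th2} is the classical existence theorem for that plant, and we claim no novelty for the condition itself.
\end{remark}

\subsection{Application: a counterexample}\label{sec:app}

In the production line of \cite{HL23}, the authors note that $\tick$ never leaves the specification, so Corollary~\ref{cor} covers it. We now apply Lemma~\ref{lem} to a system in which $\tick$ must be pre-empted.

Let $n=2$. The automaton $G_1$ has initial state $0$, marked states $1$ and $2$, and transitions
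\[
0\xrightarrow{\alpha}1,\qquad 0\xrightarrow{\tick}2,\qquad
1\xrightarrow{\tick}1,\qquad 2\xrightarrow{\tick}2.
\]
The automaton $G_2$ has a single state, which is marked and carries a $\tick$ loop. We identify $G=G_1\parallel G_2$ with $G_1$. Let $\Sigma_{for}=\{\alpha\}$, and let
\[
\tS_{c,1}=\tS_{o,1}=\{\alpha,\tick\},\qquad
\tS_{c,2}=\tS_{o,2}=\{\tick\}.
\]
There is one channel, which is lossless and has $\Sigma_{12}=\{\alpha\}$ and $N_{12}=1$. Delete state $2$ to obtain $H$, with the inherited marking. Then $H$ is nonblocking and $K=\alpha\,\tick^*$: the job $\alpha$ must start before the first tick.

The only exit is the one-event string $\tick$. There are no uncontrollable events, and $\varepsilon\in F$, so $K$ is network controllable. The closure condition holds as well. Define
\[
S_1(t)=\begin{cases}\{\alpha\}&\text{if }t=\varepsilon,\\
\{\alpha,\tick\}&\text{otherwise,}\end{cases}
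\qquad S_2(t)=\{\tick\}.
\]
Supervisor 1 observes the first event of every nonempty string of $M$. Hence the only vetoed string is $\tick$, and $[S_1,S_2]$ is a solution by Lemma~\ref{lem}. It is nonblocking by Proposition~\ref{prop}.

However, $\alpha\,\tick$ is legal, since the message may wait for one tick, and $P_2\alpha=\varepsilon=P_2\varepsilon$. Supervisor 2 therefore does not detect the exit, and $K$ is not network jointly observable. Furthermore, $S_2^a(\varepsilon)=\emptyset$, so $\gamma^a$ vetoes the legal string $\alpha\,\tick$ and is not a solution. Thus both the ``only if'' assertion and the final assertion of \cite[Theorem~1]{HL23} fail for this system. One supervisor is enough to pre-empt the clock, whereas joint observability requires all of them to know when to do so.

\section{Conclusion}

We have described all solutions of the DNNSCP through the strings that they veto. The conditions of Hou and Li follow by inserting their supervisors into this description, and they characterize solvability by supervisors that agree on $\tick$. For arbitrary supervisors, network joint observability is too strong, and network coobservability is its exact replacement. In both cases the closed loop is nonblocking precisely when the specification automaton is.

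\appendix

\subsection{Proof of Proposition \ref{prop}}

Erasing deliveries and losses turns a path of $\tilde H$ into a path of $H$. Conversely, a path of $H$ from $q$ lifts to a path from any state $(q,\bar\theta)$ of $\tilde H$: deliver all queued messages before each event, so that no delay bound obstructs $\tick$. Hence the plant components of the states of $\tilde H$ are exactly the reachable states of $H$. Moreover, $(q,\bar\theta)$ can reach a marked state of $\tilde H$ exactly when $q$ can reach a marked state of $H$. \qed

\subsection{Proof of Lemma \ref{lem}}

Since $L$ is prefix-closed, $L\subseteq\Lang(\tilde G,\gamma)$ is equivalent to (V1). Assume (V1). Every string of $M\setminus L$ begins with an exit, namely its shortest prefix outside $L$. An exit has only legal proper prefixes, so it lies outside the closed loop exactly when it is itself vetoed. Thus $\Lang(\tilde G,\gamma)\subseteq L$ if and only if every exit is vetoed. Exits end in $\tS_c$ or in $\tS_{uc}$, and those of the second kind cannot be vetoed. Therefore
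\[
\Lang(\tilde G,\gamma)=L\iff\text{(V1), (V2), and (C1) hold.}
\]

Suppose that this equality holds. For legal $\mu$, a string $\mu\,\tick\in M$ is then vetoed exactly when it is an exit. Condition (A2) requires $\mu\in F$ when this string is vetoed, and (C2) requires $\mu\in F$ when it is an exit. So (A2) is equivalent to (C2). Finally, $\Lang_m(\tilde G,\gamma)=L\cap\Lang_m(\tilde G)$, so the equality $\Lang_m(\tilde G,\gamma)=\Lang_m(\tilde H)$ is the closure condition. \qed

\subsection{Proof of Theorem \ref{th1}}

1) $\Leftrightarrow$ 2). Under \eqref{eq:a}, supervisor $i\in\Ag^c(\sigma)$ vetoes $\nu\sigma\in M$ exactly when some exit $\mu\sigma$ has $P_i\mu=P_i\nu$. Taking $\nu=\mu$ shows that each exit is vetoed by all controllers of its last event, which gives (V2). Letting $\nu\sigma$ range over the legal strings shows that (V1) is network joint observability. Now apply Lemma~\ref{lem}.

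2) $\Rightarrow$ 3). As just seen, all supervisors of $\gamma^a$ veto an exit $\mu\,\tick$. By (V1), none vetoes a legal string.

3) $\Rightarrow$ 1). Lemma~\ref{lem} gives network controllability, closure, (V1), and (V2). A supervisor $i$ that vetoes $\mu\sigma$ also vetoes every $\nu\sigma\in M$ with $P_i\nu=P_i\mu$. So by (V1), in any solution,
\begin{equation}\label{eq:detect}
\text{a supervisor that vetoes an exit detects it.}
\end{equation}
By (V2), each exit $\mu\sigma$ with $\sigma\in\tS_c$ is vetoed. It is then vetoed by every $i\in\Ag^c(\sigma)$, because either $\sigma$ has a single controller or $\sigma=\tick$. By \eqref{eq:detect}, $K$ is network jointly observable. \qed

\subsection{Proof of Theorem \ref{th2}}

Given any solution, Lemma~\ref{lem} yields network controllability and closure, and (V2) together with \eqref{eq:detect} yields network coobservability. Conversely, under \eqref{eq:p} no legal string is vetoed, and each supervisor vetoes exactly those exits that it detects. Thus $\gamma^p$ satisfies (V1), and for $\gamma^p$ condition (V2) is network coobservability. By Lemma~\ref{lem}, the three conditions make $\gamma^p$ a solution. \qed

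\end{document}
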